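# THE PRICE OF REUSING A NOISE SAMPLE IN DENSITY DECONVOLUTION WITH ORDINARY SMOOTH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sample of size $M$ from an unknown error law is used to deconvolve $K$ densities, each observed through $n$ noisy measurements. We study the expected maximum of the $K$ integrated risks, each computed given the noise sample. The errors are ordinary smooth of order $\gamma>1$ with bounded second moment, and the densities lie in a Sobolev ball of order $1/2<\delta\le\gamma$. Under mild conditions on the constants of the error class, we find the minimax $L^2$-risk, with its exact constant, as $n,M,K\to\infty$. It is given by Pinsker's formula with an explicit cap on the frequency cutoff. This yields a sharp threshold on $M$: above it, ignorance of the error law costs nothing to first order, and below it every procedure loses. Our estimator uses the parameters of the classes. For $L^p$-losses with $p>2$, under a corresponding $L^p$-smoothness condition, unlimited reuse costs a power of $M$.

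**Keywords.** Deconvolution. Exact constant. Minimax lower bounds. Pinsker's theorem. Unknown error distribution.

## 1. Introduction

We consider $K$ deconvolution problems with a common error law:
$$Y_{k,j}=X_{k,j}+\varepsilon_{k,j},\qquad 1\le j\le n,\quad 1\le k\le K. \tag{1}$$
The $X_{k,j}$ have density $f_k$, and the errors have an unknown density $g$. A noise sample $\mathcal E=(\varepsilon_{-1},\dots,\varepsilon_{-M})$ from $g$ is also observed. All the $X$'s and $\varepsilon$'s are independent.

Comte and Lacour (2011) study the case $K=1$. For a signal of Sobolev regularity $\delta$ and ordinary smooth errors of order $\gamma$, their mean integrated squared error is of order
$$n^{-2\delta/(2\delta+2\gamma+1)}+M^{-(1\wedge(\delta/\gamma))}. \tag{2}$$
They deduce how large $M$ must be to retain the rate for known errors. In their Section 4, they justify a large noise sample by observing that an instrument is calibrated a single time, after which it serves for every new data set.

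This use calls for a stronger guarantee than (2), which averages over $\mathcal E$ for one fixed signal. A laboratory keeps a single realization of $\mathcal E$, whose defects become a systematic error in all later work. One would like this realization to be good for all the signals at once. We determine how far (2) can be strengthened in this direction.

Our main result concerns $\gamma>1$, $1/2<\delta\le\gamma$, and errors with bounded second moment. The precise conditions are in Section 2. As $n,M,K\to\infty$, the minimax risk is equivalent to
$$\min_{0<W\le U}\Big\{\frac{l}{2\pi}W^{-2\delta}+c_*\frac{W^{2\gamma+1}}n\Big\},\qquad U^{2\gamma}=\frac{k_0^2M}{\log\big(K\wedge M^{1/(2\gamma)}\big)}.$$
Here $l$ is the size of the Sobolev ball, $k_0$ is the constant in the lower bound on the characteristic function of the errors, and $c_*$ is explicit. Without the constraint $W\le U$, this is Pinsker's risk for known errors. Thus the two sources of error do not add, and the noise sample acts only through a cap on the cutoff. The lower bound holds even if the $K$ samples are pooled and the modulus of the characteristic function is known.

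We also consider $L^p$-losses, $2<p\le\infty$, for signals that have regularity $\delta$ in $L^p$ as well. When $n=\infty$, one signal can be estimated with squared risk $M^{-\delta/\gamma}$, up to logarithms. Under unlimited reuse, the exact order is $M^{-2\delta/(2\gamma+1-2/p)}$.

We now turn to earlier work. Deconvolution with a noise sample goes back to Diggle and Hall (1993). Neumann (1997) proved the optimality of (2), and this is the lower bound closest to ours. Like him, we use different signal and error laws that have the same convolution. Johannes (2009) treats general source conditions. Adaptive procedures are given by Comte and Lacour (2011), Johannes and Schwarz (2013) and Kappus and Mabon (2014), and for quantiles by Dattner et al. (2016). Related problems with a noisy operator are studied by Efromovich and Koltchinskii (2001), Cavalier and Hengartner (2005) and Hoffmann and Reiss (2008). These works concern one signal. Logarithms are familiar in uniform upper bounds for empirical characteristic functions (Neumann and Reiß, 2009). We know of no earlier lower bound for the simultaneous risk, and of no exact constant for ordinary smooth errors when the noise sample contributes to first order.

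Our formula combines two classical kinds of exact asymptotics. One is the $L^2$ theory of Pinsker (1980), developed for densities on the line by Golubev (1992). The other is the link with optimal recovery found for the supremum norm by Korostelev (1993) and Donoho (1994).

Section 2 defines the risk and the estimator. Section 3 gives the exact $L^2$-risk and the threshold on $M$. Section 4 treats the other losses. The proofs are in Section 5.

## 2. Estimation procedure

**2.1. Notations and assumptions.** We write $h^*(u)=\int e^{-iux}h(x)dx$, and call the support of $h^*$ the spectrum of $h$. The $L^p(\mathbb R)$ norm is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. Set
$$\langle u\rangle=(1+u^2)^{1/2},\qquad \lambda(u)=k_0\langle u\rangle^{-\gamma},\qquad \mathcal N(h)=\int|h^*(u)|^2\langle u\rangle^{2\delta}du.$$
The classes of signals and of errors are
$$\mathcal A=\{f\text{ density}:\ \mathcal N(f)\le l\},$$
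$$\mathcal F=\Big\{g\text{ density}:\ \lambda(u)\le|g^*(u)|\le k_1\langle u\rangle^{-\gamma}\ \text{for all }u,\quad \int x^2g(x)dx\le k_2\Big\}.$$
Apart from the moment bound, these are the ordinary smooth assumptions of Comte and Lacour (2011). Our lower bounds remain true if the moment bound is dropped. We assume throughout:

**(H)** $\gamma>1$, $\ \delta>1/2$, $\ l>0$, $\ 0<k_0<1\le k_1<\infty$, and $4\gamma^2\le k_2<\infty$.

Evaluation at $u=0$ shows that $k_0\le1\le k_1$ is necessary. The condition on $k_2$ ensures that $\mathcal F$ contains the densities used in our lower bounds.

**2.2. The risk.** For $K\in\{1,2,\dots\}\cup\{\infty\}$, let
$$\mathcal R(n,M,K)=\inf_{(\hat f_k)}\ \sup_{g\in\mathcal F,\ f_k\in\mathcal A}\ \mathbb E\Big[\sup_{k}\ \mathbb E\big(\|\hat f_k-f_k\|^2\,\big|\,\mathcal E\big)\Big]. \tag{3}$$
Each $\hat f_k$ may use $\mathcal E$ and all $K$ samples. For $K=1$, this is the usual minimax risk. The inner expectation averages out the sampling error of each new data set, so that (3) isolates the effect of sharing $\mathcal E$.

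**2.3. Definition of the estimator.** For $K,M\ge2$, put
$$T=\log K\wedge\frac{\log M}{2\gamma},\qquad U=\Big(\frac{k_0^2M}{T}\Big)^{1/(2\gamma)},$$
and
$$P_n(W)=\frac l{2\pi}W^{-2\delta}+c_*\frac{W^{2\gamma+1}}n,\qquad c_*=\frac1{\pi k_0^2}\int_0^1x^{2\gamma}(1-x^\delta)^2dx.$$
The function $P_n$ decreases and then increases. Its minimizer is
$$W_n=\Big(\frac{(2\gamma+\delta+1)(2\gamma+2\delta+1)}{2\delta}\,lk_0^2n\Big)^{1/(2\gamma+2\delta+1)}.$$
We use the cutoff $W=W_n\wedge U$.

Let $\hat g^*(u)=M^{-1}\sum_je^{-iu\varepsilon_{-j}}$ and $Z=\sqrt M(\hat g^*-g^*)$. We invert $\hat g^*$ with a ridge, in the manner of Hall and Meister (2007):
$$D(u)=\frac{\overline{\hat g^*(u)}}{|\hat g^*(u)|^2\vee\lambda(u)^2}.$$
With this ridge level, no constant is lost in the inversion.

**Lemma 1.** *For $g\in\mathcal F$, we have $|D|\le1/\lambda$ and $|1-g^*D|\le|\hat g^*-g^*|/\lambda$.*

*Proof.* The first bound is immediate. Put $z=\hat g^*/\lambda$ and $w=g^*/\lambda$, so that $|w|\ge1$. If $|z|\ge1$, then $|1-w/z|\le|z-w|$. If $|z|<1$, then
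$$|1-w\bar z|^2-|z-w|^2=(1-|z|^2)(1-|w|^2)\le0.\qquad\square$$

Let $\hat y_k(u)=n^{-1}\sum_je^{-iuY_{k,j}}$, $\beta(u)=|u/W|^\delta$ and $A=T^{1/8}$. Denote by $\Pi$ the projection of $\mathbb C$ onto the disc $\{|z|\le A/\sqrt n\}$. Our estimator is defined by
$$\hat f_k^*(u)=D(u)\big\{\hat y_k(u)-\beta(u)\Pi(\hat y_k(u))\big\}\mathbf 1_{|u|\le W}. \tag{4}$$
Without $\Pi$, the braces would apply Pinsker's weights $1-\beta$. The projection limits the amount of shrinkage, as in the limited translation rules of Efron and Morris (1971).

## 3. The exact $L^2$-risk

**3.1. Main result.**

**Theorem 1.** *Assume* **(H)** *and $\delta\le\gamma$. As $n\wedge M\wedge K\to\infty$, with $K=\infty$ allowed,*
$$\mathcal R(n,M,K)=(1+o(1))\,P_n(W_n\wedge U).$$
*The estimator (4) attains this risk. The lower bound holds on a subclass of $\mathcal F$ whose members all have the same $|g^*|$.*

No relation between $n$, $M$ and $K$ is required. For $K=\infty$, the proof of the upper bound allows a supremum over all $f\in\mathcal A$ inside the outer expectation in (3). The signal may therefore depend on the noise sample.

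When $U/W_n\to0$, the theorem reduces to
$$\mathcal R(n,M,K)\sim\frac l{2\pi}\Big(\frac{\log(K\wedge M^{1/(2\gamma)})}{k_0^2M}\Big)^{\delta/\gamma}.$$
The price of reuse grows with $K$ until $K=M^{1/(2\gamma)}$. Further signals add nothing to first order.

**3.2. The required size of the noise sample.** We shall see in the proof that $P_n(W_n)$ is asymptotically the minimax risk with known errors, for the least favourable $g\in\mathcal F$. Define
$$M_*=k_0^{-2}\,W_n^{2\gamma}\,\log(K\wedge W_n).$$

**Corollary 1.** *Under the assumptions of Theorem 1, $\mathcal R(n,M,K)\sim P_n(W_n)$ if and only if $\liminf M/M_*\ge1$. If $M/M_*\to c\in(0,1)$, then*
$$\frac{\mathcal R(n,M,K)}{P_n(W_n)}\longrightarrow\frac{(2\gamma+1)c^{-\delta/\gamma}+2\delta\,c^{(2\gamma+1)/(2\gamma)}}{2\gamma+2\delta+1}>1.$$

We add three comments.

(1) For one signal, $M\asymp n^{2\gamma/(2\gamma+2\delta+1)}$ preserves the rate, by (2). For $K=\infty$, the same $M$ forces every estimator to lose a factor of order $(\log n)^{\delta/\gamma}$. For example, when $\gamma=2$ and $\delta=1$, the exact threshold for unlimited reuse is
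$$M_*\sim\frac{(21\,lk_0^2n)^{4/7}\log n}{7k_0^2}.$$

(2) At $M=M_*$, the risk caused by calibration alone has the same order as $P_n(W_n)$. Nevertheless, the total risk is equivalent to $P_n(W_n)$. The reason is that $\hat g^*$ is inaccurate only on a vanishing fraction of $[-W,W]$. A signal with appreciable energy on that set stands far above the sampling noise there, and (4) then hardly shrinks it. Each part of the signal suffers from shrinkage or from miscalibration, but not from both.

(3) The estimator uses $\delta,l,\gamma$ and $k_0$, and we do not claim sharp adaptation. Nor does Theorem 1 determine the constant for bounded $K$.

**3.3. Smoother signals.** When $\delta>\gamma$, the bound (2) survives unlimited reuse.

**Proposition 1.** *Assume* **(H)** *and $\delta>\gamma$. Then*
$$\mathcal R(n,M,\infty)\le C\big(n^{-2\delta/(2\delta+2\gamma+1)}+M^{-1}\big).$$

## 4. Other losses

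Fix an even function $V$ such that $V^*$ is smooth, takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $V_m(x)=mV(mx)$. For $2<p\le\infty$ and $l'>0$, let
$$\mathcal A_p=\{f\in\mathcal A:\ \|f-V_m*f\|_p\le l'm^{-\delta}\text{ for all }m\ge1\}.$$
The additional condition is Nikolskii smoothness of order $\delta$ in $L^p$. For $p=\infty$, it is Hölder–Zygmund smoothness.

To isolate the role of $M$, we take $n=\infty$, meaning that all the densities $f_k*g$ are revealed. Let
$$\mathcal R_p(M,K)=\inf_{(\hat f_k)}\ \sup_{g\in\mathcal F,\ f_k\in\mathcal A_p}\mathbb E\sup_k\|\hat f_k-f_k\|_p^2.$$

**Theorem 2.** *Assume* **(H)**, *$\delta\le\gamma$ and $2<p\le\infty$. Put $t=\log(2K)\wedge M^{1/(2\gamma+1-2/p)}$. There are constants $c,C>0$ such that, for $M$ and $K$ large enough,*
$$c\Big(\frac{t^{1-2/p}}M\Big)^{\delta/\gamma}\le\mathcal R_p(M,K)\le C\Big(\frac{t^{1-2/p}\log^2M}M\Big)^{\delta/\gamma}.$$
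*The upper bound holds for every $K\ge1$. For $K=\infty$, there is no logarithmic gap:*
$$\mathcal R_p(M,\infty)\asymp M^{-2\delta/(2\gamma+1-2/p)}.$$

Unlimited reuse thus replaces $\gamma$ by $\gamma+1/2-1/p$. The increment has a classical source: a Fourier multiplier with $d$ random signs has norm of order $d^{1/2-1/p}$ on $L^p$. A fixed signal is unlikely to be aligned with the calibration errors, but a large collection can contain one that is.

## 5. Proofs

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n,M,K$ and of the unknown densities. In the proof of Theorem 1, $\eta\in(0,1/4)$ is fixed, and is sent to zero last. Constants may depend on $\eta$, except those in $O(\eta)$. Note that $T$, $U$ and $W$ tend to infinity.

### 5.1. Upper bound in Theorem 1

**Lemma 2.** *Uniformly over $g\in\mathcal F$ and over nonrandom measures $\mu_k$ on $[-U,U]$ of mass at most one,*
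$$\mathbb E\sup_k\int(|Z|^2-T)_+\,d\mu_k=o(T).$$

*Proof.* For $|\zeta|=1$, the variance of $\operatorname{Re}(\zeta e^{-iu\varepsilon})$ is at most $(1+|g^*(2u)|)/2$. Apply Bernstein's inequality to a sufficiently fine finite set of directions $\zeta$. This gives $u_0=u_0(\eta)$ such that, for large $M$,
$$\mathbb P(|Z(u)|^2>x)\lesssim e^{-(1-\eta)x},\qquad |u|\ge u_0,\quad 0\le x\le\sqrt M.$$
Since $|Z|^2\le4M$ and $T\le\log M$, integration yields
$$\mathbb E\big(|Z(u)|^2-(1+3\eta)T\big)_+\lesssim e^{-(1+\eta)T},\qquad|u|\ge u_0. \tag{5}$$
Moreover, $Z(0)=0$ and $\mathbb E|Z'(u)|^2\le k_2$, so that
$$\mathbb E\sup_{|u|\le u_0}|Z(u)|^2\le k_2u_0^2. \tag{6}$$

If $T=\log K$, integrate (5) against $\mu_k$ and sum over $k$. Together with (6), this bounds the quantity in the lemma by $3\eta T+O(1)$.

Otherwise, $T=(\log M)/(2\gamma)$ and $U\le e^T$. Take a grid $\Gamma$ of $[-U,U]$ with mesh $1/\log M$, and a finer grid with mesh $1/M$. We have
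$$\sup_u|Z'(u)|\le\sqrt M\Big(M^{-1}\sum_j|\varepsilon_{-j}|+\sqrt{k_2}\Big).$$
Hence the largest error made in passing to the fine grid has second moment $O(1/M)$.

An increment of $Z$ from a fine grid point to the nearest point of $\Gamma$ has variance at most $k_2/\log^2M$, and its summands are bounded by $4/\sqrt M$. By Bernstein's inequality, the maximum of these increments has second moment $O(1/\log M+\log^2M/M)$. Therefore
$$\mathbb E\Big(\sup_{|u|\le U}|Z|-\max_\Gamma|Z|\Big)^2=o(1).$$
As $|\Gamma|\lesssim Te^T$, (5) and (6) give $\mathbb E(\max_\Gamma|Z|^2-(1+3\eta)T)_+=O(1)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\sup_{|u|\le U}|Z|^2-T\Big)_+\le3\eta T+o(T).$$
In both cases, $\eta$ is arbitrary. $\square$

Fix $k$ and drop it from the notation. For $|u|\le W$, put $y=f^*g^*$, $S=\hat y-\beta\Pi(\hat y)$ and $s=(\mathbb E|S-y|^2)^{1/2}$. Clearly
$$s\le(1+A)/\sqrt n. \tag{7}$$
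We claim that also
$$s\le(1+4A^{-1/2})\Big\{\frac{(1-\beta)^2}n+\beta^2|y|^2\Big\}^{1/2}+\frac C{\sqrt n}\big(A^{-1}+\mathbf 1_{\beta<A^{-1/2}}\big). \tag{8}$$

Suppose first that $|y|\le A/(2\sqrt n)$. Then
$$S-y=(1-\beta)(\hat y-y)-\beta y+\beta(\hat y-\Pi(\hat y)),\qquad|\hat y-\Pi(\hat y)|\le\frac{\sqrt n}{2A}|\hat y-y|^2,$$
and (8) follows from $\mathbb E|\hat y-y|^4\lesssim n^{-2}$. If $|y|>A/(2\sqrt n)$, use $s\le2/\sqrt n+\beta|y|$. When $\beta\ge A^{-1/2}$, the first term is at most $4A^{-1/2}\beta|y|$. This proves (8).

Let $e(u)^2=\mathbb E(|\hat f^*(u)-f^*(u)|^2\mid\mathcal E)$ and $\beta_1(u)=(\langle u\rangle/W)^\delta\ge\beta(u)$. On $[-W,W]$,
$$e\le|D|s+|1-g^*D||f^*|.$$
By Lemma 1, and since $W\le U$ and $\delta\le\gamma$,
$$|1-g^*D|\le\frac{|Z|}{\sqrt T}\Big(\frac{\langle u\rangle}U\Big)^\gamma\le(1+o(1))\frac{|Z|}{\sqrt T}\,\beta_1. \tag{9}$$

Consider the random set $E=\{|u|\le W:|Z(u)|^2>\sqrt T\}$. Its expected length is at most $2W/\sqrt T$. On $E$, we use (7) and (9). Off $E$, (9) gives $|1-g^*D|=o(1)\beta_1$ and $|Dy|\le(1+o(1))|f^*|$, and we use (8). In both cases,
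$$e\le(1+o(1))\Big\{\frac{(1-\beta)^2}{n\lambda^2}+\Big(1\vee\frac{|Z|^2}T\Big)\beta_1^2|f^*|^2\Big\}^{1/2}+\rho, \tag{10}$$
where
$$\rho=\frac C{\sqrt n\,\lambda}\big(A^{-1}+\mathbf 1_{\beta<A^{-1/2}}+A\mathbf 1_E\big).$$
The remainder $\rho$ does not depend on $k$, and
$$\mathbb E\int_{-W}^W\rho^2\lesssim\frac{W^{2\gamma+1}}n\big(A^{-2}+A^{-1/(2\delta)}+A^2T^{-1/2}\big)=o(P_n(W)).$$

For $|u|>W$, we have $e=|f^*|\le\beta_1|f^*|$. Now $\int\beta_1^2|f_k^*|^2\le lW^{-2\delta}$. Lemma 2, applied to $d\mu_k=l^{-1}|f_k^*|^2\langle u\rangle^{2\delta}\mathbf 1_{|u|\le W}du$, gives
$$\mathbb E\sup_k\int_{-W}^W\Big(\frac{|Z|^2}T-1\Big)_+\beta_1^2|f_k^*|^2=o(W^{-2\delta}).$$
Finally,
$$\frac1{2\pi n}\int_{-W}^W\frac{(1-\beta)^2}{\lambda^2}\sim c_*\frac{W^{2\gamma+1}}n.$$
By (10), Parseval's formula and Minkowski's inequality, the risk is at most $(1+o(1))P_n(W)$. $\square$

### 5.2. Lower bound in Theorem 1

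**5.2.1. A reference error density.** Let $G$ be the symmetrized Gamma density with $G^*(u)=\langle u\rangle^{-\gamma}$. It is bounded, decays exponentially and has variance $\gamma$. With $\sigma=2\gamma$, let
$$G_1(x)=\frac2{\pi\sigma}(1+x^2/\sigma^2)^{-2},\qquad G_1^*(u)=(1+\sigma|u|)e^{-\sigma|u|}.$$
The density $G_1$ has variance $4\gamma^2$. Comparing logarithmic derivatives shows that $G_1^*\le G^*$. Hence
$$g_0=k_0G+(1-k_0)G_1$$
belongs to $\mathcal F$. It satisfies $g_0(x)\asymp\langle x\rangle^{-4}$ and, as $|u|\to\infty$,
$$g_0^*(u)\sim\lambda(u),\qquad(g_0^*)^{(j)}(u)=O(|u|^{-\gamma-j})\quad(j\ge0). \tag{11}$$
We shall repeatedly use the elementary bound
$$\sup_x\langle x\rangle^j|h(x)|\lesssim\|h^*\|_1+\|(h^*)^{(j)}\|_1. \tag{12}$$

**5.2.2. Phases that the noise sample cannot recover.** The norm $(\int h^2/g_0)^{1/2}$ is equivalent to the Sobolev $H^2$ norm of $h^*$. Approximating $(1-\eta/2)g_0^*$ in $H^2$, we find a real even function $\phi=h^*\in C_c^\infty$ such that
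$$\phi(0)>1-\eta,\qquad v:=\int h^2/g_0<1.$$
By the Cauchy–Schwarz inequality, $|\phi|\le\sqrt v<1$. Thus $\alpha=\arcsin\phi$ belongs to $C_c^\infty$.

Put
$$J=\lfloor e^{(1-\eta)T}\rfloor,\qquad u_j=(1+\eta+\eta j/J)U,\quad1\le j\le J.$$
Then $J\le K$, $J\to\infty$, and the spacing $\eta U/J$ tends to infinity. For $\theta\in\{-1,1\}^J$, define
$$a_\theta(u)=\sum_{j=1}^J\theta_j\{\alpha(u-u_j)-\alpha(u+u_j)\},\qquad g_\theta^*=g_0^*\,e^{ia_\theta}.$$
For large $M$, the bumps have disjoint supports lying outside $[-U,U]$.

**Lemma 3.** *For $M\wedge K$ large enough, every $g_\theta$ belongs to $\mathcal F$. If $\theta$ is uniform and $\mathcal E$ is drawn from $g_\theta$, then*
$$\sup_{\hat\theta}\mathbb P(\hat\theta(\mathcal E)=\theta)\to0.$$

*Proof.* Separating the cosine and sine parts of the exponential gives
$$g_\theta=g_0+\sum_j(r_j+\theta_js_j),$$
where $r_j$ and $s_j$ are real Schwartz functions that do not depend on $\theta$, and
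$$s_j^*(u)=ig_0^*(u)\{\phi(u-u_j)-\phi(u+u_j)\}.$$
Put $\lambda_j=g_0^*(u_j)$. By (11) and (12),
$$|r_j|+|s_j|\lesssim\lambda_jg_0,\qquad s_j(x)=-2\lambda_jh(x)\sin(u_jx)+O(\lambda_jg_0(x)/U). \tag{13}$$
Since $\sum_j\lambda_j\lesssim U^{1-\gamma}\to0$, we have $g_\theta=(1+o(1))g_0$ uniformly, and $g_\theta$ is positive. Its transform agrees with $g_0^*$ near zero and has the same modulus everywhere. So $g_\theta$ has the mass and second moment of $g_0$, and belongs to $\mathcal F$.

Under the uniform prior, maximum likelihood maximizes the probability of recovering $\theta$. It therefore suffices to show that, with probability tending to one uniformly in $\theta$, changing one coordinate strictly increases the likelihood.

The log-likelihood ratio for changing coordinate $j$ is
$$L_j=\sum_{i=1}^M\ell_j(\varepsilon_{-i}),\qquad\ell_j=\log(1-2\theta_js_j/g_\theta).$$
We have $\|\ell_j\|_\infty\lesssim\lambda_j$. Expand the logarithm, use (13), and apply the Riemann–Lebesgue lemma to $h^2/g_0$. Uniformly in $\theta,j,j'$, this gives
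$$\mathbb E\ell_j=-(4v+o(1))\lambda_j^2,\qquad\operatorname{Cov}(\ell_j,\ell_{j'})=8v\lambda_j\lambda_{j'}(\mathbf 1_{j=j'}+o(1)).$$
Let $S_j=(L_j-\mathbb EL_j)/\sqrt{\operatorname{Var}L_j}$. Then $L_j>0$ as soon as $S_j$ exceeds
$$(1+o(1))\sqrt{2vM\lambda_j^2}\le(1+o(1))\frac{\sqrt{2T}}{1+\eta}. \tag{14}$$

The vector $(S_j)$ is a sum of $M$ independent centred vectors with coordinates $O(M^{-1/2})$. Let $(S_j')$ be a centred Gaussian vector with the same covariance. Its correlations tend to zero uniformly. The Sudakov–Fernique inequality therefore gives
$$\mathbb E\max_jS_j'\ge(1-o(1))\sqrt{2\log J}.$$

We compare the two maxima by Lindeberg's method, as in Chatterjee (2005). Put $b=\log J$ and $\Psi(x)=b^{-1}\log\sum_je^{bx_j}$. Then $0\le\Psi(x)-\max_jx_j\le1$. The third derivative of $\Psi$ in a direction $z$ is bounded by $8b^2\max_j|z_j|^3$. Replacing the summands by Gaussian ones, one at a time, gives
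$$|\mathbb E\Psi(S)-\mathbb E\Psi(S')|\lesssim M^{-1/2}(\log J)^{7/2}\to0.$$
Also, $\operatorname{Var}(\max_jS_j)=O(1)$ by the Efron–Stein inequality. Thus, with probability tending to one,
$$\max_jS_j\ge(1-o(1))\sqrt{2(1-\eta)T}.$$
This exceeds (14), because $(1-\eta)(1+\eta)^2>1$. $\square$

**5.2.3. A prior on the low frequencies.** Put
$$B=\frac{W^{2\gamma+1}}{\pi nk_0^2}\int_0^1x^{2\gamma}(1-x^\delta)dx,\qquad l_1=\frac{2W^{2\gamma+2\delta+1}}{nk_0^2}\int_0^1x^{2\gamma+\delta}(1-x^\delta)dx.$$
Direct calculation gives
$$l_1=l\,(W/W_n)^{2\gamma+2\delta+1}\le l,\qquad P_n(W)=B+\frac{l-l_1}{2\pi}W^{-2\delta}.$$
Since either $l_1=l$ or $W=U$,
$$P_n(W)=B+\frac{l-l_1}{2\pi}U^{-2\delta}. \tag{15}$$
The next lemma produces the term $B$. It follows the van Trees approach to Pinsker's bound (Belitser and Levit, 1995).

**Lemma 4.** *Let $W\to\infty$ with $W\le W_n$. There are a fixed density $f_0$ and a random real function $F$ with the following properties, for large $W$.*

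*(a) The spectrum of $f_0$ lies in $[-1/2,1/2]$, $f_0\gtrsim\langle x\rangle^{-2}$, and $\mathcal N(f_0)\le\eta l$.*

*(b) The spectrum of $F$ lies in $\{1\le|u|\le W\}$, $\mathcal N(F)\le(1-\eta)l_1$, and $|F|\le o(1)f_0$ uniformly.*

*(c) Let $w$ be nonrandom, with $\int w=0$ and $|w|\le o(1)f_0$. Every possibly randomized estimator based on $n$ observations from $(f_0+F+w)*g_0$ satisfies $\mathbb E\|\hat F-F\|^2\ge(1-O(\eta))B$.*

*Proof.* Take a real even Schwartz function $\varphi$ with orthonormal integer translates and spectrum in $[-(1+\eta)\pi,(1+\eta)\pi]$, that is, a scaling function of Meyer type. Take also a density $\kappa\gtrsim\langle x\rangle^{-2}$ with spectrum in $[-1/2,1/2]$, such as a Fejér kernel convolved with a Cauchy density.

For an integer $L$, let $f_0$ be the convolution of $\kappa$ with the uniform density on $[-\eta L,(1+\eta)L]$. Put $p_0=f_0*g_0$. For $1\le j\le L$,
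$$(1+2\eta)L\,p_0(j+x)\ge\int_{|z-x|\le\eta L}(\kappa*g_0)(z)dz.$$
The right side increases to $1$ with $L$, and is at least $c\langle x\rangle^{-2}$. Also, $\mathcal N(f_0)\lesssim1/L$. By dominated convergence, we can fix $L$ so that (a) holds and
$$\int\frac{\varphi(x-j)^2}{p_0(x)}dx\le(1+3\eta)L,\qquad1\le j\le L. \tag{16}$$

Let $v_i=2\pi(1+\eta)i$, keeping the integers $i$ for which $\eta W\le v_i\le(1-\eta)W$. The functions
$$\sqrt2\,\varphi(x-j)\cos(v_ix),\qquad\sqrt2\,\varphi(x-j)\sin(v_ix),\qquad1\le j\le L,$$
are orthonormal. Denote them by $\psi_{i,\nu}$, $1\le\nu\le2L$. Their spectra do not overlap for different $i$.

Choose a centred, smooth, compactly supported density with variance one and Fisher information at most $1+\eta$. A smooth truncation of the normal density, rescaled, will do. With independent $\zeta_{i,\nu}$ drawn from this density, set
$$F=\sum_{i,\nu}\sigma_i\zeta_{i,\nu}\psi_{i,\nu},\qquad\sigma_i^2=\frac{1-\eta}{nL\lambda(v_i)^2}\,\frac{1-\beta(v_i)}{\beta(v_i)}.$$
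Since $\sum_i\sigma_i\lesssim W^{\gamma+1}/\sqrt n\lesssim W^{1/2-\delta}$, we have $|F|\le o(1)f_0$. Next,
$$\mathcal N(F)=(1+o(1))\,2\pi\sum_{i,\nu}v_i^{2\delta}\sigma_i^2\zeta_{i,\nu}^2.$$
By a Riemann sum, the mean is at most $(1+o(1))l_1(1-\eta)/(1+\eta)$. The sum has $O(W)$ independent terms, each of size $O(l_1/W)$. By Chebyshev's inequality, the event $\Omega=\{\mathcal N(F)\le(1-\eta)l_1\}$ has probability tending to one.

The density of the observations is $(1+o(1))p_0$, uniformly. By (11) and (12),
$$\psi_{i,\nu}*g_0=\lambda(v_i)\{\psi_{i,\nu}+o(1)\langle x\rangle^{-2}\}.$$
Using (16) and the Riemann–Lebesgue lemma, we see that the Fisher information of the sample for the coefficient of $\psi_{i,\nu}$ is at most $(1+4\eta)nL\lambda(v_i)^2$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of a coefficient from below by the inverse of the sum of the sample and prior informations. Applied conditionally on the other coefficients, it gives the bound
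$$\frac1{(1+4\eta)nL\lambda(v_i)^2+(1+\eta)\sigma_i^{-2}}\ge(1-O(\eta))\frac{1-\beta(v_i)}{nL\lambda(v_i)^2}.$$
The sum over $i$ and $\nu$ is at least $(1-O(\eta))B$.

Finally, condition the prior on $\Omega$. Each coefficient estimate may be projected onto the range of that coefficient. The loss is then at most $C\sum_i\sigma_i^2\lesssim B$. So conditioning lowers the Bayes risk by at most $CB\,\mathbb P(\Omega^c)=o(B)$. $\square$

**5.2.4. Conclusion.** Choose a real even $\chi\in C_c^\infty$, supported in $\{\phi>1-\eta\}$, with $\int\chi^2=1/2$. Put
$$w_j^*(u)=\omega\{\chi(u-u_j)+\chi(u+u_j)\},\qquad\omega^2=\frac{(1-\eta)(l-l_1)}{((1+3\eta)U)^{2\delta}}.$$
Draw $\theta$ uniformly. Independently, draw independent copies $F_1,\dots,F_J$ of $F$. Use the error density $g_\theta$ and the signals
$$f_j^*=f_0^*+F_j^*+w_j^*e^{-ia_\theta}\quad(j\le J),\qquad f_k=f_0\quad(k>J).$$

By (12), both $w_j$ and the inverse transform of $w_j^*e^{-ia_\theta}$ are $O(\omega\langle x\rangle^{-2})=o(1)f_0$. Hence $f_j$ is a density. Its three components have disjoint spectra, so
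$$\mathcal N(f_j)\le\eta l+(1-\eta)l_1+(1-\eta)(l-l_1)=l.$$
Since $a_\theta$ vanishes on $[-U,U]$,
$$f_j*g_\theta=(f_0+F_j+w_j)*g_0,\qquad f_0*g_\theta=f_0*g_0.$$
These densities do not depend on $\theta$. Thus the collection $(\mathbf F,\mathbf Y)$ of all the $F_j$ and all the samples in (1) is independent of $(\theta,\mathcal E)$.

Average the risk of any procedure over this prior, and move the expectation over $\mathbf F$ inside the maximum. This bounds the maximal risk from below by
$$\mathbb E_{\theta,\mathcal E}\ \max_{j\le J}\ \mathbb E_{\mathbf F,\mathbf Y}\|\hat f_j-f_j\|^2. \tag{17}$$
Split the norm at the frequency $U$. For fixed $(\theta,\mathcal E)$ and every $j$, the low frequencies contribute at least $(1-O(\eta))B$. This follows from Lemma 4, since the other samples only randomize the estimator of $F_j$.

The high-frequency part of $f_j$ is one of two fixed functions $w_j^+$ and $w_j^-$, according to the sign $\theta_j$. They satisfy
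$$\frac14\|w_j^+-w_j^-\|^2=\frac{\omega^2}\pi\int\chi^2\phi^2\ge\frac{(1-\eta)^2\omega^2}{2\pi}.$$
We may assume that (17) is finite. Let $\tilde w_j$ be the mean over $(\mathbf F,\mathbf Y)$ of the high-frequency part of $\hat f_j$. It is a function of $\mathcal E$ alone. By Jensen's inequality, the high frequencies contribute at least $\|\tilde w_j-w_j^{\theta_j}\|^2$.

Let $\hat\theta_j$ indicate which of $w_j^\pm$ is closer to $\tilde w_j$. By Lemma 3, with probability tending to one, $\hat\theta_j\ne\theta_j$ for some $j$. For this $j$, the distance $\|\tilde w_j-w_j^{\theta_j}\|$ is at least $\|w_j^+-w_j^-\|/2$. Consequently, (17) is at least
$$(1-O(\eta))B+(1-o(1))\frac{(1-\eta)^2\omega^2}{2\pi}\ge(1-O(\eta))P_n(W),$$
by (15). Letting $\eta\to0$ proves Theorem 1. $\square$

### 5.3. Proof of Corollary 1

We first identify the benchmark. If $g\in\mathcal F$ is known, the estimator with transform $(1-|u/W_n|^\delta)_+\hat y/g^*$ has risk at most $(1+o(1))P_n(W_n)$. Lemma 4, with $W=W_n$ and $w=0$, gives the matching lower bound for $g=g_0$.

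For $x>0$,
$$\frac{P_n(xW_n)}{P_n(W_n)}=\frac{(2\gamma+1)x^{-2\delta}+2\delta x^{2\gamma+1}}{2\gamma+2\delta+1},$$
and this is strictly decreasing on $(0,1]$. If $M/M_*\to c\in(0,\infty)$, then $\log M\sim2\gamma\log W_n$. Hence $T\sim\log(K\wedge W_n)$ and $U/W_n\to c^{1/(2\gamma)}$. Since $U$ increases with $M$ for $M\ge3$, both assertions follow from Theorem 1. $\square$

### 5.4. Proof of Proposition 1

Take $\hat f_k^*=D\hat y_k\mathbf 1_{|u|\le W_n}$. By Lemma 1, its conditional risk is at most a constant times
$$W_n^{-2\delta}+\frac{W_n^{2\gamma+1}}n+\frac1M\sup_u\langle u\rangle^{-2(\delta-\gamma)}|Z(u)|^2.$$
For $r\ge2$ and an interval $I$ of length one,
$$\sup_I|Z|^r\le\int_I\big(|Z|^r+r|Z|^{r-1}|Z'|\big).$$
The expectation of the right side is bounded, because each moment of $Z(u)$ is bounded and $\mathbb E|Z'(u)|^2\le k_2$. Choose $r$ with $r(\delta-\gamma)>1$ and sum over unit intervals. This shows that the weighted supremum has bounded expectation. $\square$

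### 5.5. Proof of Theorem 2

Define $q\in[2,\infty)$ by $1/q=1/2-1/p$. The Hausdorff–Young and Hölder inequalities give
$$\|h\|_p\lesssim\|h_1\|_2\|h_2\|_q\qquad\text{whenever }h^*=h_1h_2. \tag{18}$$

**5.5.1. Lower bound.** Put $d=\lfloor t\rfloor$ and $m=(Md^{-2/q})^{1/(2\gamma)}$. Then $d\le m$, and $2^d\le K$ for large $K$. For $\theta\in\{-1,1\}^d$, let
$$p_\theta(x)=d^{-1/2}\sum_{j=1}^d\theta_je^{-ijx}.$$
By the inequalities of Khintchine and Markov, at least half of these polynomials have $L^q[0,2\pi]$ norm at most a constant $C_q$. Among them, a greedy choice gives a set $\Theta$ with $|\Theta|\ge e^{d/8}/2$ and pairwise Hamming distances at least $d/4$.

Take $\varphi$ and $f_0$ from Lemma 4, with $\eta=1/8$. Define
$$Q_\theta(u)=(\varphi^*p_\theta)\Big(\frac{u-20m}d\Big)\quad(u\ge0),\qquad Q_\theta(-u)=\overline{Q_\theta(u)}.$$
Its support lies within distance $2\pi d$ of $\pm20m$. Its inverse transform is
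$$2\sqrt d\,\cos(20mx)\sum_j\theta_j\varphi(dx-j),$$
which has $L^p$ norm $O(\sqrt d)$. The Nikolskii and Bernstein inequalities for trigonometric polynomials give, for $0\le j\le4$,
$$\|Q_\theta\|_q+\|Q_\theta^{(j)}\|_\infty\lesssim d^{1/q},\qquad\|Q_\theta^{(j)}\|_2\lesssim\sqrt d. \tag{19}$$
By orthonormality of the translates of $\varphi$,
$$\frac1{2\pi}\int\overline{Q_\theta}\,Q_{\theta'}=2\sum_j\theta_j\theta_j'. \tag{20}$$

Define $\tilde g_0$ like $g_0$, with the weight $k_0$ replaced by $(1+k_0)/2$. For a small constant $c_0$, put $a=c_0m^{-\delta}d^{-1/2}$ and $b=c_0d^{-1/q}$. Index $|\Theta|$ of the signals by $\tau\in\Theta$, and let the others equal $f_0$. Under hypothesis $\theta\in\Theta$, set
$$g_\theta^*=\frac{\tilde g_0^*}{1+bQ_\theta},\qquad f_{\tau,\theta}^*=f_0^*+a\overline{Q_\tau}(1+bQ_\theta).$$
Then $f_{\tau,\theta}*g_\theta$ and $f_0*g_\theta$ do not depend on $\theta$.

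We check that these hypotheses are admissible. By (19), $\|bQ_\theta\|_\infty\lesssim c_0$. So $|g_\theta^*|$ satisfies the bounds defining $\mathcal F$ when $c_0$ is small and $m$ is large. The derivatives of $g_\theta^*-\tilde g_0^*$ of order at most four have $L^2$ norm $O(m^{-\gamma}b\sqrt d)$. Hence, by (12) and Parseval's formula,
$$|g_\theta-\tilde g_0|\lesssim m^{1-\gamma}\tilde g_0,\qquad M\int\frac{(g_\theta-\tilde g_0)^2}{\tilde g_0}\lesssim Mm^{-2\gamma}b^2d=c_0^2d. \tag{21}$$
The mass and second moment are those of $\tilde g_0$, so $g_\theta\in\mathcal F$.

For $h=f_{\tau,\theta}-f_0$, the bounds (12), (18) and (19) give
$$|h|\lesssim m^{1/2-\delta}f_0,\qquad\|h\|_2+\|h\|_p\lesssim c_0m^{-\delta}.$$
The spectrum of $h$ lies in $\{13m\le|u|\le27m\}$. In particular, $V_{m'}*h=h$ for $m'\ge54m$. Also $V_{m'}*f_0=f_0$ for $m'\ge1$. Thus $f_{\tau,\theta}\in\mathcal A_p$ for small $c_0$.

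Now let $\theta\ne\theta'$ and $\Delta=f_{\theta,\theta}-f_{\theta,\theta'}$. By (20), $\Delta(0)\ge abd$. The function $\Delta$ is unchanged by convolution with $2\cos(20mx)V_{4\pi d}(x)$. Hölder's inequality therefore gives $|\Delta(0)|\lesssim d^{1/p}\|\Delta\|_p$, and
$$\max_\tau\|f_{\tau,\theta}-f_{\tau,\theta'}\|_p\gtrsim abd^{1-1/p}=c_0^2m^{-\delta}.$$

Only $\mathcal E$ carries information on $\theta$. By (21), the Kullback divergence of its law from $\tilde g_0^{\otimes M}$ is $O(c_0^2d)$, whereas $\log|\Theta|\ge d/8-\log2$. For small $c_0$ and large $d$, Fano's lemma gives $\mathcal R_p(M,K)\gtrsim m^{-2\delta}$, as claimed.

**5.5.2. Upper bound for $K=\infty$.** Take $\hat f_k^*=V_m^*D\,(f_k*g)^*$. By Lemma 1 and (18),
$$\sup_k\|\hat f_k-f_k\|_p\lesssim m^{-\delta}+\frac{m^{\gamma-\delta}}{\sqrt M}\Big(\int_{-m}^m|Z|^q\Big)^{1/q}.$$
The risk is therefore $O(m^{-2\delta}+m^{2\gamma-2\delta+2/q}/M)$. The choice $m=M^{1/(2\gamma+2/q)}$ gives the stated order. This also covers every $K$ for which $t<\log(2K)$.

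**5.5.3. Upper bound when $t=\log(2K)$.** We invert $g^*$ iteratively, using fresh observations at each step. The error then becomes a sum of conditionally linear terms.

Let $N=\lceil\log M\rceil$. Form blocks $0,\dots,N$ of the noise sample, each of size $M'=\lfloor M/(N+1)\rfloor$. Write $g^*+\Delta_i$ for the empirical transform of block $i$, and set
$$\Omega_i=\Big\{\sup_{|u|\le M}|\Delta_i(u)|\le C_0\sqrt{\log M/M'}\Big\},\qquad\Omega=\bigcap_i\Omega_i.$$
For large $C_0$, we have $\mathbb P(\Omega_i^c)\lesssim M^{-2}$. To see this, apply Hoeffding's inequality on a grid of mesh $M^{-2}$, and note that the block mean of $|\varepsilon|$ exceeds $M$ with probability at most $k_2M^{-2}$.

Put $r=t+\log M$, and define $m$ by
$$m^{2\gamma}=\frac{c_0M'}{r^{1-2/p}(\log M)^{2/p}}.$$
For small $c_0$, the event $\Omega_i$ implies $|\Delta_i|\le\lambda/8$ on $[-m,m]$. Since $\gamma>1$, we also have $rm\le M'$ for large $M$.

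Compute $D$ from block $0$, and define
$$b_0=0,\qquad b_i=b_{i-1}+D\{1-(g^*+\Delta_i)b_{i-1}\},\qquad\hat f_k^*=V_m^*\,(f_k*g)^*\,b_N\mathbf 1_{|b_N|\le2/\lambda}.$$
The residuals $e_i=1-g^*b_i$ satisfy
$$e_i=(1-g^*D)e_{i-1}+D\Delta_i(1-e_{i-1}).$$
By Lemma 1 and induction, $|e_i|\le1$ on $[-m,m]$ whenever $\Omega_0,\dots,\Omega_i$ hold. On $\Omega$, the truncation of $b_N$ is therefore inactive, and
$$V_m*f_k-\hat f_k=\sum_{i=0}^NR_{k,i}.$$
Here $R_{k,0}^*=V_m^*f_k^*(1-g^*D)^N$. For $i\ge1$, $R_{k,i}^*=H_{k,i}^*\Delta_i$, where
$$H_{k,i}^*=V_m^*f_k^*(1-g^*D)^{N-i}D(1-e_{i-1})\mathbf 1_{\Omega_0\cap\dots\cap\Omega_{i-1}}.$$
Put $h_i=8^{i-N}m^{\gamma-\delta}$. Then $\|H_{k,i}\|\lesssim h_i$, and on $\Omega$,
$$\|R_{k,0}\|_p\lesssim8^{-N}\le M^{-1},\qquad\|R_{k,i}\|_2\lesssim h_i\sqrt{\log M/M'}. \tag{22}$$

Given the earlier blocks, $R_{k,i}(x)$ is the centred mean of $H_{k,i}(x-\varepsilon)$ over block $i$. We use Rosenthal's inequality in the form
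$$\Big(\mathbb E\Big|\sum\xi_j\Big|^r\Big)^{1/r}\le C\sqrt r\Big(\sum\mathbb E\xi_j^2\Big)^{1/2}+Cr\Big(\sum\mathbb E|\xi_j|^r\Big)^{1/r},$$
valid for independent centred variables and $r\ge2$, with $C$ absolute (Pinelis, 1994).

The densities in $\mathcal F$ are uniformly bounded because $\gamma>1$. Hence $\|H_{k,i}^2*g\|_{r/2}\lesssim h_i^2$. Also $\|H_{k,i}\|_r\lesssim\sqrt m\,h_i$, as the spectrum lies in $[-m,m]$. Integrating Rosenthal's inequality in $x$ gives
$$\big(\mathbb E\|R_{k,i}\|_r^r\big)^{1/r}\lesssim h_i\Big(\sqrt{\frac r{M'}}+\frac{r\sqrt m}{M'}\Big)\lesssim h_i\sqrt{\frac r{M'}}.$$
Since $R_{k,i}=V_{2m}*R_{k,i}$, we have $\|R_{k,i}\|_\infty\lesssim m^{1/r}\|R_{k,i}\|_r$. As $(Km)^{1/r}\le e$,
$$\mathbb E\max_k\|R_{k,i}\|_\infty^2\lesssim h_i^2\,r/M'.$$

Combine this with (22) and the inequality $\|R\|_p\le\|R\|_2^{2/p}\|R\|_\infty^{1-2/p}$. We obtain
$$\Big(\mathbb E\,\mathbf 1_\Omega\max_k\|R_{k,i}\|_p^2\Big)^{1/2}\lesssim8^{i-N}m^{-\delta},$$
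and these bounds sum to $O(m^{-\delta})$.

Outside $\Omega$, the loss is bounded, because $|\hat f_k^*|\le2(k_1/k_0)|f_k^*|$ and $f_k^*$ is bounded in $L^1\cap L^2$. Moreover, $\mathbb P(\Omega^c)\lesssim M^{-1}\lesssim m^{-2\delta}$. Adding the approximation error gives $\mathcal R_p(M,K)\lesssim m^{-2\delta}$. Finally, $r\lesssim t\log M$, so that $m^{-2\gamma}\lesssim t^{1-2/p}\log^2M/M$. $\square$
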